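# Backward Conformal Prediction for Arbitrary Learners: Optimal Rates from the Helly Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward conformal prediction caps the size of a prediction set and reports the miscoverage level that the data support. Existing methods need a model trained in advance and a separate calibration set. We determine what can be certified when the same $n$ observations serve for both training and calibration. Suppose that an arbitrary learner obeys the size constraint and has miscoverage at most $\varepsilon$ when trained on $n-m$ observations. In the worst case, the smallest expected level that a distribution-free procedure can report under the constraint has order

$$\frac1n+\varepsilon+\frac{(m\varepsilon)^{1/h}}{m}\qquad (m\ge h).$$

Here $h$ is a Helly number of the constraint. It equals $k$ for sets of $k$ labels, $2$ for intervals of fixed width, and $d+1$ for balls in $\mathbb R^d$. The upper bound needs only exchangeability, with no stability assumption. The lower bound holds for i.i.d. data and applies to every procedure, even one with complete knowledge of the learner. We also treat sizes chosen from the data. For $h\ge2$, we obtain exact marginal and post-hoc guarantees at the optimal rate.

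## 1 Introduction

Conformal prediction (Vovk et al., 2005) turns observations $Z_i=(X_i,Y_i)\in\mathcal X\times\mathcal Y$, $i\le n$, into a set $\hat C$ that contains a new label $Y_{\rm test}$ with a prescribed probability. The user chooses the probability and must accept whatever size results.

Gauthier et al. (2025a) proposed to fix the size first and to report a data-dependent level $\tilde\alpha$. Their procedure is post-hoc valid:

$$\mathbb E\big[\mathbb 1\{Y_{\rm test}\notin\hat C\}/\tilde\alpha\big]\le1.\tag{1}$$

From (1), a Taylor approximation leads them to

$$\mathbb P(Y_{\rm test}\notin\hat C)\le\mathbb E[\tilde\alpha].\tag{2}$$

They estimate the right-hand side by leave-one-out, under a stability assumption when the size depends on the data. Their score is trained on separate data, as are the scores in the refinements of Liu et al. (2026) and Meghrazi and Li (2026).

Full conformal prediction and the jackknife+ (Barber et al., 2021) avoid this separation, but they do not control the size of the set. We ask how much data must be withheld from training if both a size cap and a valid level are required.

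**Definition 1.1 (Size constraint).** A *size constraint* is a family $\mathcal F$ of subsets of $\mathcal Y$ such that:

- $\mathcal F$ contains all singletons, is closed under taking subsets, and does not contain $\mathcal Y$;
- every set outside $\mathcal F$ has a finite subset outside $\mathcal F$.

Examples are the sets of at most $k$ labels and the subsets of $\mathbb R$ that fit in an interval of width $w$. We fix two constraints $\mathcal F\subseteq\mathcal G$, the first for the learner and the second for the final set. The main case is $\mathcal G=\mathcal F$.

Let $1\le m\le n$. A *learner* $\mathcal A$ maps $n-m$ observations and a feature to a set in $\mathcal F$. Its miscoverage is

$$\mathrm{err}=\mathbb P\big(Y_{\rm test}\notin\mathcal A(Z_1,\dots,Z_{n-m})(X_{\rm test})\big).$$

As usual, we take $\mathcal A$ to be symmetric in its training points, and we assume measurability throughout. Nothing else is assumed about it.

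A *procedure* maps $(Z_1,\dots,Z_n,X_{\rm test})$, possibly at random, to a set $\hat C\in\mathcal G$ and a level $\tilde\alpha>0$. It is *valid* if

$$\mathbb P(Y_{\rm test}\notin\hat C,\ \tilde\alpha\le a)\le a\qquad\text{for all }a>0.\tag{3}$$

A user who acts only when $\tilde\alpha\le a$ then acts on a wrong set with probability at most $a$. Since (1) implies (3), lower bounds for valid procedures also apply to post-hoc valid ones.

Using the $m$ spare observations as a calibration set gives an expected level of order $\mathrm{err}+1/m$. Our main result replaces this by the optimal rate, whose exponent depends only on the geometry of the constraint. Two applications show what it says.

**Diagnostic shortlists.** A clinic has too few records to set many aside. If its model names one diagnosis, leaving out one record at a time certifies a level of order $\varepsilon+1/n$. If it names two diagnoses, leaving out two records certifies order $\sqrt\varepsilon+1/n$, and no procedure does better for every model. Recovering order $\varepsilon$ then takes order $1/\varepsilon$ spare records.

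**Forecasts with a fixed tolerance.** A planner needs an interval of width $w$. Leave-two-out certifies order $\sqrt\varepsilon+1/n$ for any regression algorithm. This remains optimal if the final interval may be wider by any factor below two. At factor two, the rate drops to $\varepsilon+1/n$.

## 2 Method

Write $N=n+1$ and $Z_N=(X_{\rm test},Y_{\rm test})$. We first construct a p-value for each label and then choose the level to meet the constraint.

### 2.1 A leave-$m$-out p-value

For each $H\subseteq[n]$ of size $m$, let $C_H=\mathcal A\big((Z_i)_{i\in[n]\setminus H}\big)$. Let $\mathbb P_H$ denote probability over a uniform choice of $H$, with the data fixed. For $j\le n$, define

$$d_j(y)=\mathbb P_H\big(y\notin C_H(X_{\rm test})\mid j\in H\big),\qquad \ell_j=\mathbb P_H\big(Y_j\notin C_H(X_j)\mid j\in H\big).$$

We also use

$$\hat\varepsilon=\frac1n\sum_{j=1}^n\ell_j,\qquad \rho(y)=\mathbb P_H\big(y\notin C_H(X_{\rm test})\big).$$

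Thus $\hat\varepsilon$ is the leave-$m$-out error. Under exchangeability, $\mathbb E[\hat\varepsilon]=\mathbb E[\rho(Y_{\rm test})]=\mathrm{err}$.

We regard $y$ as plausible if there is a large group of observations that, when held out, are missed at least as often as $y$ is omitted:

$$p(y)=\frac1N\Big(1+\max\Big\{|B|:\ B\subseteq[n],\ \sum_{j\in B}d_j(y)\le\sum_{j\in B}\ell_j\Big\}\Big).\tag{4}$$

The maximum is found by sorting the differences $d_j(y)-\ell_j$.

**Proposition 2.1.** *If $Z_1,\dots,Z_N$ are exchangeable, then $\mathbb P(p(Y_{\rm test})\le a)\le a$ for all $a>0$.*

The proof, in Appendix B, is a weighted form of the tournament argument of Barber et al. (2021).

### 2.2 Choosing the level

Following Gauthier et al. (2025a), we raise the level until the constraint holds.

> **Algorithm 1.**
> **Input:** data $Z_1,\dots,Z_n$, feature $X_{\rm test}$, learner $\mathcal A$, constraint $\mathcal G$.
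> 1. Fit $C_H$ for every $H$ of size $m$, and compute $p$ by (4).
> 2. Let $\tilde\alpha$ be the least $a\in\{1/N,2/N,\dots,1\}$ with $\{y:p(y)>a\}\in\mathcal G$.
> 3. Return $\tilde\alpha$ and $\hat C=\{y:p(y)>\tilde\alpha\}$.

A miss implies $p(Y_{\rm test})\le\tilde\alpha$, so the algorithm is valid. The fits do not depend on the test point.

If all fitted models return the same set at $X_{\rm test}$, then (4) gives $\tilde\alpha\le(1+n\hat\varepsilon)/N$. In that case the reported level exceeds the cross-validated error by at most $1/N$.

## 3 Theoretical analysis

**Definition 3.1 (Anchored Helly number).** The number $h=h(\mathcal F,\mathcal G)$ is the least positive integer with the following property. For every $y_0\in\mathcal Y$ and every set $L\notin\mathcal G$, there are $y_1,\dots,y_h\in L$, not necessarily distinct, such that $\{y_0,y_1,\dots,y_h\}\notin\mathcal F$.

Taking $\mathcal G=\mathcal F$ and deleting the anchor $y_0$ from this definition gives the ordinary *Helly number* of $\mathcal F$. The anchor reflects the fact that an accurate learner must use part of its set for the true label. We assume $h<\infty$ and write

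$$r_h(n,m,\varepsilon)=\frac1n+\varepsilon+\frac{(m\varepsilon)^{1/h}}m .$$

### 3.1 Constant size constraint

**Theorem 3.2 (Upper bound).** *Let $h\le m\le n$. For every learner and every exchangeable law with $\mathrm{err}\le\varepsilon$, Algorithm 1 is valid and satisfies*

$$\mathbb E[\tilde\alpha]\le\frac1{n+1}+6h\varepsilon+32h\,\frac{(m\varepsilon)^{1/h}}m .$$

**Theorem 3.3 (Lower bound).** *There is $c>0$, depending only on $(\mathcal F,\mathcal G)$, with the following property. For all $1\le m\le n$ and $\varepsilon\in[0,1]$, there are a finite feature space and a learner such that every procedure valid under all i.i.d. laws has*

$$\mathbb E[\tilde\alpha]\ge c\,r_h(n,m,\varepsilon)$$

*under some i.i.d. law with $\mathrm{err}\le\varepsilon$.*

For $m\ge h$, the minimax expected level is therefore of order $r_h$, whether the data are assumed exchangeable or i.i.d. Algorithm 1 attains it without knowing $h$ or $\varepsilon$. The procedure in Theorem 3.3 may depend arbitrarily on the learner and on $\varepsilon$. In particular, it may refit with imputed test labels, as full conformal prediction does.

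The exponent arises as follows. Suppose that $h$ labels are each supported by a group of $\beta n$ observations, with $m\beta\le1$. A random held-out set meets all the groups with probability at least of order $(m\beta)^h$. If these labels and the true label do not fit in one set, the learner must then omit one of them. Definition (4) limits the frequency of these omissions to order $m\varepsilon$. Hence $(m\beta)^h\lesssim m\varepsilon$.

The lower bound requires i.i.d. data on which removing a small group of observations makes a label ambiguous. We mask each label by many independent noise sources, and use secret sharing to reveal a source only when it has fired often enough. Both proofs are in Appendix B.

**Remark 3.4.** For sets of $k$ labels and exchangeable data, the condition $m\ge k$ cannot be dropped. If $m<k$ and $k+1$ divides $N$, there are a learner and an exchangeable law with $\mathrm{err}=0$ on which every procedure valid under exchangeability has $\mathbb E[\tilde\alpha]\ge1/(2(k+1)^2)$. See Appendix B.4.

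### 3.2 General case

We now let the size depend on the data. Consider learners $\mathcal A_s$ indexed by a real parameter $s$, whose sets increase with $s$ and lie in constraints $\mathcal F_s$. An example is the interval of width $s$ around a fitted regression function. Let $\hat\varepsilon_s$ be the leave-$m$-out error of $\mathcal A_s$, and let

$$\hat s=\mathcal T(Z_1,\dots,Z_n,X_{\rm test})$$

be an arbitrary size rule.

**Theorem 3.5.** *Suppose that every $\mathcal F_s$ has Helly number at most $h$, where $h\le m\le n$. Put*

$$\Phi(\delta)=4h\delta+\frac{16h}m(hm\delta)^{1/h}.$$

*There is a procedure, valid under every exchangeable law, that always satisfies*

$$\hat C\in\mathcal F_{\hat s}\qquad\text{and}\qquad\tilde\alpha\le\max\{4/N,\ 8\Phi(\hat\varepsilon_{\hat s})\}.$$

No stability condition is placed on the learner or on the size rule. The user may inspect the whole curve $s\mapsto\hat\varepsilon_s$ and the test feature before choosing. For intervals and balls, the anchored and ordinary Helly numbers agree, so Theorem 3.3 shows that this rate is optimal already for constant rules.

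### 3.3 Exact marginal and post-hoc guarantees

For $h\ge2$, requiring both (1) and (2) does not change the minimax rate.

**Theorem 3.6.** *Let $2\le h\le m\le n$ and fix $\varepsilon\in[0,1]$. For every learner, there is a procedure that satisfies (1) and (2) exactly under every exchangeable law, and that has $\mathbb E[\tilde\alpha]\le C_h\,r_h(n,m,\varepsilon)$ whenever $\mathrm{err}\le\varepsilon$. The constant $C_h$ depends only on $h$.*

This procedure uses $\varepsilon$ for tuning, but a wrong value affects neither guarantee. It may report levels above one, which are uninformative. The proof is in Appendix C.

## 4 Examples

| Learner's sets | Final set | $h$ | Optimal level, apart from $1/n+\varepsilon$ |
|---|---|---|---|
| one label | one label | $1$ | no further term |
| $k$ labels | $k'\ge k$ labels | $k$ | $(m\varepsilon)^{1/k}/m$ |
| width $w$ | width $\lambda w$, $1\le\lambda<2$ | $2$ | $\sqrt{\varepsilon/m}$ |
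| width $w$ | width $2w$ | $1$ | no further term |
| unit ball in $\mathbb R^d$ | unit ball | $d+1$ | $(m\varepsilon)^{1/(d+1)}/m$ |

**Classification.** Let $k\le k'<|\mathcal Y|$. A set outside $\mathcal G$ contains $k$ labels other than $y_0$, and fewer than $k$ labels always fit together with $y_0$. Thus $h=k$. Enlarging the final list by a fixed amount does not improve the exponent.

**Intervals.** A set outside $\mathcal G$ contains two points more than $w$ apart, so $h\le2$. For $\lambda<2$, the choice $y_0=0$ and $L=\{-w,w\}$ shows that $h=2$. A set of diameter above $2w$ contains a point farther than $w$ from any anchor, so $h=1$ when $\lambda=2$.

For intervals and $m=2$, Algorithm 1 has a simple bound, available before the test point is seen (Appendix B.2):

$$\tilde\alpha\le\sqrt{2\hat\varepsilon}+\frac2{n+1}.\tag{5}$$

**Balls.** Helly's theorem states that a family of compact convex sets in $\mathbb R^d$ with empty intersection has at most $d+1$ members with empty intersection (see Danzer et al., 1963). Applied to the unit balls centered at the points of $L$, it gives $h\le d+1$.

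For $d\ge2$, let $L$ be the vertices of a regular simplex of circumradius $1+\tau$, and let $y_0$ be its center. The centroid of a facet is at distance $(1+\tau)\sqrt{1-d^{-2}}$ from that facet's vertices and $(1+\tau)/d$ from $y_0$. Both distances are below one for small $\tau>0$, so $h=d+1$.

## 5 Conclusion

The Helly number of a size constraint determines how well an arbitrary learner can be certified from its own training data. When $h=1$, leaving out one observation loses only a constant factor. When $h\ge2$, leaving out $h$ observations gives order $\varepsilon^{1/h}+1/n$. Reaching order $\varepsilon$ then requires as many spare observations as a calibration set would.

These are worst-case statements, and the hard learner is artificial. Algorithm 1 uses $\binom nm$ fits, so it is suited to small $m$. We have not determined the sharp constants, the rate for i.i.d. data when $m<h$, or the rate under (1) when $h=1$.

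## A Further related work

Reporting the largest p-value among the excluded labels goes back to the notion of confidence in Vovk et al. (2005). Guarantee (1) was brought to conformal prediction by Gauthier et al. (2025b). Liu et al. (2026) transform the score to reduce the slack in Markov's inequality. Meghrazi and Li (2026) treat covariate shift and obtain (2) under a covariance condition. These works do not fit the score on the calibration data.

Cross-conformal prediction (Vovk, 2015), the jackknife+ (Barber et al., 2021), its out-of-bag version (Kim et al., 2020) and the tournament correction (Bhattacharyya et al., 2026) reuse training data, but fix the level and leave the size free. The ordinary jackknife fixes the width before the test point is seen, but can have zero coverage (Barber et al., 2021). Helly-type arguments appear in scenario optimization (Calafiore and Campi, 2005) and proper learning (Bousquet et al., 2020). There they concern the class of models, which is unrestricted here.

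Luo and Barber (2024) prove limits on black-box evaluation of algorithms. Elder (2016) and Gastpar et al. (2024) use codes and parities to make risks hard to estimate. Our lower bound borrows the polynomial threshold of Shamir (1979). Its corruption of labels at rate $1/N$ is a device from comparisons of i.i.d. and exchangeable validity; see Vovk (2025). Appendix C uses p-to-e calibration (Vovk and Wang, 2021).

## B Proofs for Sections 2 and 3

### B.1 Proof of Proposition 2.1

For distinct $i,j\in[N]$, let $M_{ij}$ be the average of

$$\mathbb 1\big\{Y_i\notin\mathcal A\big((Z_t)_{t\in[N]\setminus J}\big)(X_i)\big\}$$

over all $J\subseteq[N]$ of size $m+1$ that contain $i$ and $j$. Then $M_{Nj}=d_j(Y_{\rm test})$ and $M_{jN}=\ell_j$. Define

$$p_i=\frac1N\Big(1+\max\Big\{|B|:B\subseteq[N]\setminus\{i\},\ \sum_{j\in B}(M_{ij}-M_{ji})\le0\Big\}\Big).$$

The $p_i$ are exchangeable, and $p_N=p(Y_{\rm test})$.

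Let $W=\{i:p_i\le a\}$, and suppose that it is nonempty. The sum of $M_{ij}-M_{ji}$ over distinct $i,j\in W$ is zero. Hence some $i\in W$ has $\sum_{j\in W\setminus\{i\}}(M_{ij}-M_{ji})\le0$. For this index, $|W|/N\le p_i\le a$. Therefore $\mathbb P(p_N\le a)=\mathbb E|W|/N\le a$. ∎

### B.2 The upper bound

Call a label $y$ *$(b,\delta)$-supported* if some $B\subseteq[n]$ of size $b$ satisfies $\sum_{j\in B}d_j(y)\le n\delta$. Since $d_j\ge0$, definition (4) gives

$$p(y)>b/N\quad\Longrightarrow\quad y\text{ is }(b,\hat\varepsilon)\text{-supported}.\tag{6}$$

**Lemma B.1.** *Let $0\le u\le h\le m$, let $b\ge1$, and put $\beta=b/n$. Suppose that $y_1,\dots,y_u$ are $(b,\delta)$-supported, and let*

$$\eta=\mathbb P_H\big(y_1,\dots,y_u\in C_H(X_{\rm test})\big).$$

*(a) If $m\beta\le8h$, then $\big(m\beta/(16h)\big)^u\le hm\delta+\eta$.*

*(b) If $m\beta\ge8h$, then $\beta\le4h\delta+2\eta$.*

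*Proof.* If $u=0$, then $\eta=1$ and both claims hold. Otherwise, let $B_l$ support $y_l$ and put $T_l=|H\cap B_l|$. Then

$$\mathbb E_H\big[T_l\,\mathbb 1\{y_l\notin C_H(X_{\rm test})\}\big]=\frac mn\sum_{j\in B_l}d_j(y_l)\le m\delta .$$

Markov's inequality and a union bound give, for $t>0$,

$$\mathbb P_H\big(\min_lT_l\ge t\big)\le\eta+hm\delta/t.\tag{7}$$

For (a), draw the elements of $H$ one at a time, starting with $u$ rounds of $\lfloor m/h\rfloor\ge m/(2h)$ draws. While $B_l$ has not been hit, each draw hits it with conditional probability at least $\beta$. So, given the earlier rounds, $B_l$ has been hit by the end of round $l$ with probability at least

$$1-e^{-m\beta/(2h)}\ge m\beta/(16h).$$

Here we used $1-e^{-x}\ge x/8$ on $[0,4]$. Multiply over the rounds and apply (7) with $t=1$.

For (b), $T_l$ is hypergeometric with mean $m\beta$ and variance at most $m\beta$. Chebyshev's inequality gives $\mathbb P_H(T_l<m\beta/2)\le4/(m\beta)\le1/(2h)$. Taking $t=m\beta/2$ in (7) yields $1/2\le\eta+2h\delta/\beta$. Multiply by $2\beta$ and use $\beta\le1$. ∎

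**Proof of Theorem 3.2.** Write $\tilde\alpha=(b+1)/N$ and $\rho=\rho(Y_{\rm test})$. If $b\ge1$, minimality of $\tilde\alpha$ gives $L=\{y:p(y)>b/N\}\notin\mathcal G$.

Apply Definition 3.1 with anchor $Y_{\rm test}$ to obtain $y_1,\dots,y_h\in L$. A set in $\mathcal F$ that contains all these labels must omit $Y_{\rm test}$, so $\eta\le\rho$. By (6) and Lemma B.1,

$$\tilde\alpha\le\frac1N+4h\hat\varepsilon+2\rho+\frac{16h}m(hm\hat\varepsilon+\rho)^{1/h}.$$

This also holds when $b=0$. Take expectations, using Jensen's inequality, $\mathbb E\hat\varepsilon=\mathbb E\rho\le\varepsilon$, and $(h+1)^{1/h}\le2$. ∎

**Proof of (5).** With the same notation, assume $b\ge1$. Then $L$ contains two points $y_1,y_2$ more than $w$ apart, with supporting sets $B_1,B_2$ of size $b$.

There are at least $b(b-1)$ pairs $(j,j')\in B_1\times B_2$ with $j\ne j'$. For each, $C_{\{j,j'\}}(X_{\rm test})$ omits $y_1$ or $y_2$. The number of pairs omitting $y_l$ is at most

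$$(n-1)\sum_{j\in B_l}d_j(y_l)\le n(n-1)\hat\varepsilon.$$

Hence $(b-1)^2\le2n^2\hat\varepsilon$, which gives (5). ∎

### B.3 Proof of Theorem 3.3

By minimality of $h$ and Definition 1.1, there are distinct labels $y_0,\dots,y_K$ such that

$$\{y_0,\dots,y_K\}\notin\mathcal G,\qquad \{y_0\}\cup A\in\mathcal F\quad\text{for all }A\subseteq\{y_1,\dots,y_K\}\text{ with }|A|<h.\tag{8}$$

For $h=1$, the second condition only says that $\{y_0\}\in\mathcal F$. Every procedure must omit at least one of these labels. All constants below depend only on $K$.

It suffices to prove a lower bound for each of the three terms of $r_h$, and then use the learner corresponding to the largest term.

**Step 1: the terms $1/n$ and $\varepsilon$.** Use a constant feature and the learner that always returns $\{y_0\}$. Note that if $\mathbb P(\tilde\alpha\le a)\le a/\lambda$ for all $a$, then $\mathbb E\tilde\alpha\ge\lambda/2$.

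First let $Y=y_0$ surely. Compare this with the law that gives $y_l$ probability $1/N$ and $y_0$ the rest. Under the second law, with probability at least $1/(eN)$, the first $n$ labels are $y_0$ and the test label is $y_l$. Validity under it implies, for the first law,

$$\mathbb P(y_l\notin\hat C,\ \tilde\alpha\le a)\le eNa .$$

Validity under the first law bounds the same probability for $y_0$ by $a$. Thus $\mathbb P(\tilde\alpha\le a)\le(1+eKN)a$.

Next, for $\varepsilon>0$, give each of $y_1,\dots,y_K$ probability $\varepsilon/(K+1)$ and $y_0$ the rest. Then $\mathrm{err}\le\varepsilon$, and every set in $\mathcal G$ misses with probability at least $\varepsilon/(K+1)$. Validity gives $\mathbb P(\tilde\alpha\le a)\le(K+1)a/\varepsilon$.

**Step 2: distributions for the third term.** We may assume $0<m\varepsilon\le1$, since otherwise this term is at most $\varepsilon$. Set

$$\gamma=\frac1{4m},\qquad\mu=\frac{(m\varepsilon)^{1/h}}{8K},\qquad b=\lfloor\mu\gamma N\rfloor .$$

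We may also assume $b\ge8K(K+1)$, since otherwise the term is $O(1/n)$.

Let $\pi_s=\mathbb P(\mathrm{Bin}(N,\gamma)=s)$ and $R=\lceil1/\pi_b\rceil$, so that $1\le R\pi_b\le2$. Choose a prime $q$ with $(N^2+KR2^N)/q\le\varepsilon/2$.

There are $R$ *sources* of each *type* $l\in[K]$. Let $g=(g_v)$ assign to each source a polynomial of degree less than $b$ over $\mathbb F_q$. To draw an observation from $P_g$, sample independently:

- a uniform label $Y\in\{y_0,\dots,y_K\}$ and a uniform $U\in\mathbb F_q$;
- for each source $v$, a bit $\xi_v\sim\mathrm{Bernoulli}(\gamma)$ and a uniform $\zeta_v\in\mathbb F_q$.

We say that $v$ *fires* if $\xi_v=1$. The feature is $X=(U,(S_v)_v,(O_l)_l)$, where

$$S_v=\begin{cases}g_v(U)&\text{if }\xi_v=1,\\ \zeta_v&\text{if }\xi_v=0,\end{cases}\qquad O_l=\sum_{v\text{ of type }l}\xi_v-\mathbb 1\{Y=y_l\}.$$

**Step 3: the learner.** Let $I$ consist of the learner's $n-m$ training points and its test point. A subset of $I$ of size $b+1$ is *aligned* for $v$ if its pairs $(U_i,S_{i,v})$ lie on the graph of a polynomial of degree less than $b$.

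Let $\mathcal E$ be the event that the $U_i$, $i\in I$, are distinct and that, for every $v$, aligned sets contain only points where $v$ fires. Given distinct $U_i$, a set containing a non-firing point is aligned with probability $1/q$. Hence $\mathcal E$ fails with probability at most $\varepsilon/2$, for every $g$.

Call a source *exposed* if it has an aligned set. On $\mathcal E$, this happens exactly when it fires more than $b$ times in $I$, and the union of its aligned sets is then its firing set. The learner subtracts these recovered firings from the $O_{i,l}$. On $\mathcal E$ it obtains

$$O'_{i,l}=\sum_{v\text{ unexposed, of type }l}\xi_{i,v}-\mathbb 1\{Y_i=y_l\}.$$

Using the training labels, it then computes the total number of training firings of the unexposed sources of type $l$. It declares the type *open* if this total is less than $b$ times the number of those sources.

Call a source *short* if it fires fewer than $b$ times on the training points. Two facts hold on $\mathcal E$:

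- A type is open exactly when it has a short source. Indeed, short sources are unexposed, and unexposed sources fire at most $b$ times.
- An unexposed source that fires at the test point is short.

The learner uses the first applicable rule:

1. If $O'_{{\rm test},l}=-1$ for some $l$, return $\{y_l\}$ for the least such $l$.
2. If fewer than $h$ types are open, return $\{y_0\}\cup\{y_l:l\text{ open}\}$.
3. Return $\{y_0\}$.

These computations are defined on all inputs, are symmetric in the training points, and do not use $g$. The output lies in $\mathcal F$ by (8).

**Step 4: its error.** On $\mathcal E$, rule 1 is always correct. An error therefore requires $Y_{\rm test}=y_l$ for some $l\ge1$, with a short source of type $l$ firing at the test point. This type is then open, so an error also requires at least $h-1$ other open types.

Let $\sigma=\mathbb P(\mathrm{Bin}(n-m,\gamma)<b)$ be the probability that a given source is short. Independence and a union bound give

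$$\mathrm{err}\le\frac\varepsilon2+K\gamma R\sigma\binom{K-1}{h-1}(R\sigma)^{h-1}\le\frac\varepsilon2+\gamma(KR\sigma)^h.$$

For $1\le s\le b$, since $b\le\gamma N$,

$$\frac{\pi_{s-1}}{\pi_s}=\frac{s(1-\gamma)}{(N-s+1)\gamma}\le\frac b{N\gamma}\le\mu .$$

Consequently,

$$\sigma(1-\gamma)^{m+1}\le\sum_{s<b}\pi_s\le2\mu\pi_b.$$

As $(1-\gamma)^{m+1}\ge1/2$, we get $R\sigma\le8\mu$. Thus $\mathrm{err}\le\varepsilon/2+\gamma m\varepsilon\le\varepsilon$ under every $P_g$.

**Step 5: an event of constant probability.** Draw the $g_v$ independently and uniformly, and then draw $N$ observations from $P_g$. From now on, $\mathbb P$ denotes this joint law.

Let $\Delta$ be the event that $U_1,\dots,U_N$ are distinct. Let $v_l$ be the first source of type $l$ that fires exactly $b$ times in $[N]$, if there is one, and put

$$B_l=\{j\le n:\ Y_j=y_l,\ \xi_{j,v_l}=1\}.$$

Let $\Omega$ be the event that $\Delta$ holds, that $Y_N=y_0$, and that for every $l$,

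$$v_l\text{ exists},\qquad \xi_{N,v_l}=0,\qquad |B_l|\ge\frac b{2(K+1)}.$$

The source $v_l$ exists with probability at least $1-e^{-1}$. Its firing set is then a uniform set of size $b$, which avoids $N$ with probability $1-b/N\ge31/32$. The product of these two bounds exceeds $1/2$, and different types are independent.

Given such firings, $|B_l|\sim\mathrm{Bin}(b,1/(K+1))$. By Chebyshev's inequality, it falls below half its mean with probability at most $4(K+1)/b\le1/(2K)$. Since $\mathbb P(\Delta)\ge1/2$, we conclude that

$$\mathbb P(\Omega)\ge\kappa:=\frac{2^{-K}}{4(K+1)}.$$

**Step 6: an undetectable exchange.** Fix $l\in[K]$ and $j\le n$. Let $V=(Z_1,\dots,Z_n,X_N)$ be the procedure's input. Let $V^j$ be the same input with $Y_j$ overwritten by $y_l$ and all features unchanged.

Let $A_j$ be the event that $\Delta$ holds, that $v_l$ exists, and that

$$(Y_j,\xi_{j,v_l})=(y_l,1),\qquad(Y_N,\xi_{N,v_l})=(y_0,0).$$

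Define $A_j'$ in the same way with the two pairs exchanged. We claim that, for every $\phi\ge0$,

$$\mathbb E[\phi(V)\mathbb 1_{A_j}]=\mathbb E[\phi(V^j)\mathbb 1_{A'_j}].\tag{9}$$

Exchanging the pairs preserves all firing counts, and hence $v_l$. It is a probability-preserving bijection between the configurations of labels and firings allowed by $A_j$ and those allowed by $A'_j$. It changes no $O_{i,l'}$, because each of the two pairs contributes zero to every type.

Now condition on the labels, the firings and distinct $U_1,\dots,U_N$. The vectors $(S_{i,v})_{i\le N}$ are independent across sources. The values of a uniform polynomial of degree less than $b$ at $b$ distinct points are independent and uniform. So the vector for $v_l$ is uniform on $\mathbb F_q^N$ both before and after the exchange, and the other sources are untouched.

The features therefore have the same conditional law in the two configurations. Overwriting $Y_j$ restores the original training labels, which proves (9).

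**Step 7: using validity.** Let $Q_{g,l}$ draw from $P_g$ and then, with probability $1/N$, overwrite the label by $y_l$. In an i.i.d. sample from this law, the probability that only observation $j$ is selected for overwriting is at least $1/(eN)$.

Let $\phi(V)$ be the probability, on input $V$, that the procedure returns $y_l\notin\hat C$ and $\tilde\alpha\le a$. Apply validity under $Q_{g,l}$ and average over $g$. Since $Y_N=y_l$ on $A'_j$, equation (9) gives

$$\begin{aligned}a&\ge\frac1{eN}\sum_{j\le n}\mathbb E[\phi(V^j)\mathbb 1_{A'_j}]=\frac1{eN}\sum_{j\le n}\mathbb E[\phi(V)\mathbb 1_{A_j}]\\&\ge\frac b{2e(K+1)N}\,\mathbb P(\Omega,\ y_l\notin\hat C,\ \tilde\alpha\le a).\end{aligned}$$

The last step uses $\sum_j\mathbb 1_{A_j}=|B_l|$ on $\Omega$. Validity under $P_g$ also gives $\mathbb P(\Omega,\ y_0\notin\hat C,\ \tilde\alpha\le a)\le a$. Some label is always omitted, so

$$\mathbb P(\Omega,\ \tilde\alpha\le a)\le6(K+1)^2Na/b .$$

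Take $a=\kappa b/(12(K+1)^2N)$. Then $\mathbb P(\tilde\alpha>a)\ge\kappa/2$, and so $\mathbb E\tilde\alpha\ge\kappa a/2$ under $P_g$ for at least one $g$. Finally,

$$\frac bN\ge\frac{\mu\gamma}2=\frac{(m\varepsilon)^{1/h}}{64Km},$$

which gives the third term. ∎

### B.4 Proof of Remark 3.4

Let $\mathcal F=\mathcal G$ be the sets of at most $k$ labels. Use a constant feature, and arrange $N/(k+1)$ copies of each of $k+1$ labels in uniformly random order. The learner returns the labels whose training count is below $N/(k+1)$, truncated to $k$ labels if necessary. Only $m+1\le k$ observations are unseen, so it never errs.

Fix labels $y,y'$, possibly equal, and form another exchangeable law by replacing one copy of $y$ with $y'$. Under this law, $Y_{\rm test}=y'$ with probability at least $1/(k+1)$. Given that event, the input is distributed as it is under the original law given $Y_{\rm test}=y$. Validity therefore implies, for the original law,

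$$\mathbb P(y'\notin\hat C,\ \tilde\alpha\le a\mid Y_{\rm test}=y)\le(k+1)a.$$

Summing over $y'$ and averaging over $y$ gives $\mathbb P(\tilde\alpha\le a)\le(k+1)^2a$, and the claim follows. ∎

### B.5 Proof of Theorem 3.5

Put $\delta_b=\Phi^{-1}(b/N)$. Let $\hat b$ be the least element of $\{1,2,4,\dots\}$ with $\hat\varepsilon_{\hat s}\le\delta_{\hat b}$. Return

$$\tilde\alpha=4\hat b/N,\qquad\hat C=\{y:\ y\text{ is }(\hat b,\delta_{\hat b})\text{-supported for }\mathcal A_{\hat s}\}.$$

The set is empty if $\hat b>n$. Minimality of $\hat b$ gives the stated bound on $\tilde\alpha$.

*Size.* Suppose that $\hat C\notin\mathcal F_{\hat s}$. Then some $h$ labels in $\hat C$, not necessarily distinct, lie together in no fitted set. Lemma B.1 with $\eta=0$ gives $\hat b/n\le\Phi(\delta_{\hat b})=\hat b/N$, a contradiction.

*Validity.* Define $M_{ij}(s)$ as in Appendix B.1. It is nonincreasing in $s$. For $b\le n$, let $W_b$ be the set of $i\in[N]$ for which some parameter $s_i$ satisfies both

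$$\sum_{j\ne i}M_{ji}(s_i)\le n\delta_b$$

and

$$\sum_{j\in B}M_{ij}(s_i)>n\delta_b\quad\text{for all }B\subseteq[N]\setminus\{i\}\text{ of size }b .$$

A miss with $\hat b=b$ implies $N\in W_b$.

Suppose that $|W_b|\ge2b$. Choose disjoint $B_-,B_+\subseteq W_b$ of size $b$ with $s_j\le s_i$ whenever $j\in B_-$ and $i\in B_+$. Then

$$bn\delta_b<\sum_{i\in B_+}\sum_{j\in B_-}M_{ij}(s_i)\le\sum_{j\in B_-}\sum_{i\in B_+}M_{ij}(s_j)\le bn\delta_b,$$

which is impossible. Exchangeability now gives $\mathbb P(N\in W_b)\le2b/N$. For $a<1$, summing over the powers of two $b\le aN/4$ proves (3). ∎

## C Marginal and post-hoc guarantees without approximation

We prove Theorem 3.6. The constant $C_h$ may change from line to line.

Fix one set $H_0$ of size $m$. Let $\nu$ count the errors of $C_{H_0}$ on $H_0$, and put

$$C_0=C_{H_0}(X_{\rm test}),\qquad \alpha_0=\frac{1+\nu}{m+1}.$$

Exchangeability of the $m+1$ error indicators gives

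$$\mathbb E[\mathbb 1\{Y_{\rm test}\notin C_0\}/\alpha_0]\le1,\qquad \mathrm{err}\le\mathbb E\alpha_0\le\mathrm{err}+1/m .$$

If $m\varepsilon\ge1$, this pair proves the theorem. Otherwise define

$$a=\max\Big\{\frac1N,\frac{(m\varepsilon)^{1/h}}m\Big\}\le\frac1m,\qquad\theta=\frac1{2h}\Big(\frac{ma}{16h}\Big)^{h-1},\qquad\Gamma=\{y:\rho(y)\le\theta\}.$$

Let $t$ be the least element of $\{1/N,\dots,1\}$ with $\Gamma\cup\{p>t\}\in\mathcal G$, and let $t=\infty$ if there is none. Set

$$(\hat C,\alpha_1)=\begin{cases}\big(\Gamma\cup\{p>t\},\ 4\max\{a,t^2/a\}\big)&\text{if }t\le1/m,\\ (C_0,\ 2\alpha_0)&\text{otherwise.}\end{cases}$$

Report $\tilde\alpha=\alpha_1+2\hat\varepsilon/\theta$.

**Guarantee (1).** The function $f(z)=1/(4\max\{a,z^2/a\})$ is nonincreasing and has integral at most $1/2$ on $[0,1]$. Proposition 2.1 therefore gives $\mathbb Ef(p(Y_{\rm test}))\le1/2$. Moreover,

$$\frac{\mathbb 1\{Y_{\rm test}\notin\hat C\}}{\tilde\alpha}\le f(p(Y_{\rm test}))+\frac{\mathbb 1\{Y_{\rm test}\notin C_0\}}{2\alpha_0}.$$

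Taking expectations proves (1).

**Guarantee (2).** A miss implies that $\rho(Y_{\rm test})>\theta$ or $Y_{\rm test}\notin C_0$. Its probability is at most

$$\mathrm{err}/\theta+\mathrm{err}\le2\,\mathrm{err}/\theta\le\mathbb E\tilde\alpha.$$

**Expected level.** Put $t'=\min\{t,1/m\}$ and $\Xi=hm\hat\varepsilon+\rho(Y_{\rm test})$. We claim that

$$t'\le\max\Big\{2a,\ \frac{32h}m(2\Xi)^{1/h}\Big\}.\tag{10}$$

Suppose that $t'>2a$. Let $b=\lceil Nt'\rceil-1$ and $\beta=b/n$. Then $\beta\ge t'/2>a$ and $m\beta\le2$. Since $b/N<t$, the set $\Gamma\cup\{p>b/N\}$ lies outside $\mathcal G$.

Definition 3.1, with anchor $Y_{\rm test}$, supplies $h$ labels in this set. Suppose that $u$ of them have $p>b/N$, so that the others lie in $\Gamma$. A fitted set containing those $u$ labels must omit $Y_{\rm test}$ or one of the other $h-u$ labels. With $x=m\beta/(16h)\le1$, Lemma B.1(a) gives

$$x^u\le\Xi+(h-u)\theta .$$

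If $u<h$, then $(h-u)\theta\le x^{h-1}/2\le x^u/2$. In every case $x^h\le x^u\le2\Xi$, which proves (10).

Now assume $\mathrm{err}\le\varepsilon$. Then $\mathbb E\Xi\le(h+1)m\varepsilon$. Since $h\ge2$, Jensen's inequality and (10) give $\mathbb E[t'^2]\le C_ha^2$. In both cases of the construction,

$$\alpha_1\le4a+4t'^2/a+2\nu/m .$$

For the second case, this uses $t'=1/m\ge a$. Finally, $m\varepsilon\le(ma)^h$ implies $\varepsilon/\theta\le C_ha$. Hence

$$\mathbb E\tilde\alpha\le C_h(a+\varepsilon)\le C_h\,r_h(n,m,\varepsilon).\qquad∎$$
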